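# Convex Short-and-sparse Blind Deconvolution: A Separation of Two Samples Suffices for Generic Kernels and Many Sources of Generic Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-and-sparse (SaS) blind deconvolution asks for a kernel of length $k$, given its convolution with a sparse signal. The known analysis of $\ell_1$-norm regularization for arbitrarily placed point sources requires them to be about $k$ samples apart, so that the copies of the kernel do not overlap. We show that in one dimension a separation of two samples is enough, provided that the kernel and the amplitudes are generic, $k$ is known, and the sources are numerous. The kernel is found by a single convex program, which combines regions of the blurred signal with signed weights. For every support without adjacent points, and after small random perturbations of the kernel and the amplitudes, the program recovers the kernel in polynomial time from polynomially many sources and polynomially many bits of the data. For a fixed generic kernel and sources of positive density with independent random amplitudes, a debiased version is consistent under white Gaussian noise of any known level. Without genericity, deciding whether a separated factorization exists is NP-hard, even at separation $k^{1-\delta}$.

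**Key words.** Blind deconvolution, short-and-sparse structure, point source separation, semidefinite programming

**AMS subject classifications.** 94A12, 90C22, 68Q25

## 1. Introduction.

A blurred recording of point sources is commonly written as

$$b=a\otimes x+\xi, \tag{1.1}$$

where $a$ is the kernel, $x$ is the source signal, $\xi$ is noise and $\otimes$ is convolution. In the blind problem both $a$ and $x$ are unknown, and the main task is to estimate $a$. The problem has the SaS structure when $a$ is much shorter than $x$ and many entries of $x$ vanish.

Wang, Li and Ji [16] studied the model

$$\min_{a,x}\ \|x\|_1+\nu\|a\|_2^2\quad\text{subject to}\quad \|a\otimes x-b\|_1\le\epsilon,\quad a\ge0,\quad \|a\|_1=1 \tag{1.2}$$

for kernels of length $k$. They proved that the truth is a global minimizer when the sources are $k$ apart. It is the only one, up to shifts, when sources of equal sign are also $2k$ apart. They showed that separation $k-1$ can fail, and proposed to estimate the kernel on a region where the separation nearly holds. They left provable algorithms for future work.

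Such a region need not exist. This paper asks how much separation the problem itself requires when the positions of the sources are arbitrary. For generic data the answer is two samples, whatever the length of the kernel. About $k/2$ copies of the kernel may then overlap at every point.

**Notations.** Sequences are real and indexed by $\mathbb Z$, and convolution is linear. We identify $a$ with $a(z)=\sum_j a[j]z^j$. The supports of $a$, $x$ and $\xi$ lie in $[0,k)$, $[0,n)$ and $[0,n+k-1)$, with $k\ge2$. For an integer $L\ge2k^2$, put $W=2L+k$ and define the regions

$$B_t=(b[t+j])_{-L\le j\le L},\qquad X_t=(x[t+j])_{-L-k<j\le L}.$$

The noise-free part of $B_t$ is $AX_t$, where $A_{ij}=a[i-j]$. Vectors and matrices are padded with zeros when needed. The letters $C,c$ denote positive absolute constants.

**Organization.** Section 1.1 discusses earlier work, Section 1.2 states the results, and Section 1.3 relates them to region selection. Section 2 contains the proofs, and Section 3 concludes.

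### 1.1. Related works.

Convex lifting solves blind deconvolution when the factors lie in known subspaces, one of which is random [1]. See [11] for a recent non-convex treatment of that setting. These assumptions exclude the SaS problem.

Algorithmic guarantees for overlapping sources mostly assume a Bernoulli–Gaussian signal of density $\theta$. Kuo *et al.* [8] obtain exact recovery for kernels of small shift coherence $\mu$ when $\theta\lesssim1/(k\sqrt\mu+\sqrt k)$, up to logarithms. Zhang, Kuo and Wright [17] approximately recover a shifted truncation of the kernel. Both works use non-convex programs, and both point to the failure of the natural convex relaxations. Sun and Donoho [13] give a convex program for the inverse filter, whose success depends on an initial approximation. These results allow adjacent sources, but they rely on independent random positions.

A minimum distance between sources is used as a prior in the Bayesian sampler of [6]. It also governs the local analysis of parametric kernels in [10]. If the sources occupy a known regular grid, the problem is fractionally spaced channel identification, solved by Tong, Xu and Kailath [14]. To our knowledge, no earlier polynomial-time guarantee covers unknown, arbitrary positions with a separation independent of $k$.

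Several of our tools are borrowed. Linearizing a quadratic identity satisfied by the sources is the idea of the analytical constant modulus algorithm [15]. Using positive semidefiniteness to force rank one is familiar from phase retrieval [3]. On rank-one matrices our objective is a regularized inverse Christoffel function of the regions, as in [9]. Lemma 2.3 uses the small-ball method [7], and Theorem 1.4 is a smoothed analysis in the sense of [12].

### 1.2. Main results.

Let $\mathcal G$ be the set of positive semidefinite matrices of trace one with rows and columns indexed by $[0,k)$. For $\tau>0$, consider the convex model

$$\min_{G\in\mathcal G,\ (c_t)}\ \sum_t c_t^2+\frac1\tau\Big\|\sum_t c_tB_tB_t^\top-G\Big\|_F^2 . \tag{1.3}$$

The estimate $a^*$ is a unit leading eigenvector of the optimal $G$.

**Definition 1.1** ([16]). *A signal is $\Delta$-separable if distinct points of its support are at distance at least $\Delta$.*

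**Definition 1.2.** *Let $a[0]a[k-1]\ne0$, and write $a(z)=a[0]\prod_{r=1}^{k-1}(1-\alpha_rz)$. The kernel is* invertible *if*

$$h:=\min_{|z|=1}|a(z)|/\|a\|_2>0 .$$

*It is* nonresonant *if, in addition, the products $\alpha_r\alpha_s$ with $r\le s$ and $|\alpha_r|,|\alpha_s|<1$ are distinct, and so are those with $|\alpha_r|,|\alpha_s|>1$.*

Almost every kernel is nonresonant (Lemma 2.4). For an invertible kernel, put

$$\gamma=\frac{h}{4k^{3/2}},\qquad \zeta=\frac{16k^2}{h^2}\,e^{-\gamma L/2}.$$

The signal enters through two quantities:

$$\vartheta(x)=\sum_t x[t]^2x[t+1]^2,\qquad \lambda(x)=\inf_{M=M^\top,\ M_{00}=1}\ \sum_t(X_t^\top MX_t)^2 .$$

The first vanishes exactly when $x$ is 2-separable. The second is positive when no quadratic identity shared by all regions involves the square of the central entry.

**Theorem 1.3 (Approximately 2-separable signal with noisy measurement).** *Let $a$ be nonresonant with $\|a\|_2=1$, and let $\lambda(x)>0$. Suppose that $\zeta\le1$ and $\sqrt\tau\ge4L(2\|b\|_4+\|\xi\|_4)\|\xi\|_4$. Then the estimate given by* (1.3) *satisfies*

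$$|\langle a,a^*\rangle|\ \ge\ 1-\frac{4K(a)}{\sqrt{\lambda(x)}}\Big(\sqrt{\vartheta(x)}+3\zeta\|x\|_4^2+\frac{\sqrt\tau}{h^2}\Big), \tag{1.4}$$

*where $K(a)<\infty$ depends only on the kernel.*

This theorem is deterministic. Its three error terms measure adjacency of sources, the finite size of the regions, and noise. A slight randomness in the amplitudes makes $\lambda(x)$ large on every sufficiently large support, which leads to the central result.

Say that a family of numbers is *$\rho$-perturbed* if it is obtained from arbitrary fixed numbers in $[-1,1]$ by adding independent uniform variables on $[0,\rho]$. This operation preserves non-negativity.

**Theorem 1.4 (Polynomial-time recovery on every 2-separable support).** *Let $\rho,\delta,\epsilon\in(0,1/2)$. There is a number $p$, polynomial in $k,1/\rho,1/\delta$ and $\log(1/\epsilon)$, with the following property. Fix any 2-separable support with at least $p$ points. Let the amplitudes on it and the $k$ entries of $a$ be $\rho$-perturbed, and let $\|\xi\|_\infty\le2^{-p}/n$. Then, given $k,\rho,\delta,\epsilon$, the model* (1.3) *yields in time polynomial in $n$ a unit vector $a^*$ such that*

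$$|\langle a,a^*\rangle|\ge(1-\epsilon)\|a\|_2$$

*with probability at least $1-\delta$.*

*If $\xi=0$ and $\log(1/\epsilon)$ exceeds a fixed polynomial in $k,1/\rho,1/\delta$, then with the same probability the zeros of $a(z)$ are exactly the zeros of $b(z)$ nearest to those of $a^*(z)$.*

The data here are real numbers. Factoring $b(z)$ alone would leave exponentially many candidates for the kernel.

For a fixed kernel the noise need not be small. Call a random variable *$\rho$-spread* if every open interval of length $\rho$ has probability at most $1/3$.

**Theorem 1.5 (Gaussian noise of any level).** *Fix a nonresonant kernel with $\|a\|_2=1$, and fix $\rho,\theta,\sigma>0$. For each $n$, take any 2-separable support with at least $\theta n$ points. Let the amplitudes be independent and $\rho$-spread, with uniformly bounded eighth moments. Let $\xi$ be independent white Gaussian noise of known variance $\sigma^2$. Then a debiased form of* (1.3) *gives*

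$$|\langle a,a^*\rangle|\ge1-O(n^{-1/4}\log^4n)$$

*with probability tending to one, uniformly over the supports.*

Nonresonance cannot simply be dropped from this theorem (Example 2.5). It can be traded for a condition on the support, and the sensitivity to noise then becomes polynomial.

**Theorem 1.6 (Supports in which all distances occur).** *Let $a$ be any invertible kernel with $\|a\|_2=1$, and let $\rho,\delta\in(0,1/2)$. Let $x$ have $\rho$-perturbed amplitudes on a 2-separable support in which each distance $2,\dots,W$ occurs between at least $CW^3\log(1/\delta)$ pairs of points. Given $k,L,h$ and a bound $\eta\ge\zeta+\|\xi\|_2/\|x\|_2$, one can compute from $O(n)$ semidefinite programs a unit vector in $\mathbb R^{4L}$. With probability at least $1-\delta$, it lies within $(n/(h\rho\delta))^C\eta$ of a cyclic shift of $\pm a$.*

Finally, separation alone does not make the problem tractable, even when it is almost as large as in [16].

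**Theorem 1.7 (Worst-case hardness).** *Given a rational sequence $b$ and integers $k,\Delta$, it is NP-hard to decide whether $b=a\otimes x$ for a real kernel of length at most $k$ and a finitely supported real $\Delta$-separable signal. This holds for every fixed $\Delta\ge2$. For every fixed $\delta>0$, it also holds on instances with $\Delta\ge k^{1-\delta}$.*

*Remark* 1.8. The results of [16] cover every non-negative kernel and as few as one source. Our positive results need an invertible kernel of known length and many sources. The bound we prove for $K(a)$ in Theorem 1.4 is exponential in a power of $k$, which is why that theorem asks for very accurate data.

### 1.3. Region weighting for blind SaS deconvolution.

An ideal region contains a single source at its center, so that $B_tB_t^\top$ is a multiple of $aa^\top$. Region selection looks for something close to this. The model (1.3) builds such a region from crowded ones. Indeed, $\lambda(x)>0$ means that some signed weights give $\sum_tc_tX_tX_t^\top=e_0e_0^\top$. Without noise, the same weights give $\sum_tc_tB_tB_t^\top=aa^\top$.

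Separation excludes the false answers. If $x$ is 2-separable, every combination $\sum_tc_tX_tX_t^\top$ vanishes next to the diagonal. We show that $aa^\top$ is the only element of $\mathcal G$ whose deconvolution has this property.

## 2. Main body.

We first prove the deterministic bound. We then treat random amplitudes, supports containing all distances, and the worst case.

### 2.1. Model (1.3) for approximately 2-separable signals.

In this subsection $\|a\|_2=1$. Let $w$ be the sequence of Laurent coefficients of $1/a(z)$ on the unit circle. When $|\log|z||\le\gamma$, we have $|a(z)-a(z/|z|)|\le2k^{3/2}\gamma=h/2$. Cauchy's estimate and Parseval's identity therefore give

$$|w[j]|\le\frac2h e^{-\gamma|j|},\qquad \|w\|_2\le\frac1h. \tag{2.1}$$

The deconvolution of $G\in\mathcal G$ is the matrix

$$N(G)_{ij}=\sum_{u,v}w[i-u]\,G_{uv}\,w[j-v].$$

**Lemma 2.1.** *Let $a$ be nonresonant. Let $\beta\in(0,1/2]$ be a lower bound for all $|\alpha_r|^{\pm1}$ and for the distances between the products within each of the two families in Definition 1.2. There is $K(a)\le\beta^{-Ck^2}$ such that*

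$$1-a^\top Ga\le K(a)\max_{-k^2\le i<k^2}|N(G)_{i,i+1}|\qquad\text{for all }G\in\mathcal G .$$

*Proof.* Let $I_+=\{r:|\alpha_r|<1\}$ and $I_-=\{r:|\alpha_r|>1\}$. Define polynomials of degree less than $k$ by

$$g_r(z)=\frac{\alpha_rz\,a(z)}{1-\alpha_rz}\quad(r\in I_+),\qquad g_r(z)=\frac{a(z)}{\alpha_rz-1}\quad(r\in I_-).$$

Then $w\otimes a=e_0$. Moreover, $(w\otimes g_r)[i]$ equals $\alpha_r^i\mathbf 1_{i\ge1}$ for $r\in I_+$ and $\alpha_r^i\mathbf 1_{i\le-1}$ for $r\in I_-$. The $\alpha_r$ are distinct and non-zero, so these $k$ sequences are linearly independent. Hence $a,g_1,\dots,g_{k-1}$ is a basis of $\mathbb C^k$.

Write $G=\sum_lv_lv_l^\top$ with real vectors $v_l$, and expand

$$v_l=c_{l0}a+v_l^++v_l^-,\qquad v_l^\pm=\sum_{r\in I_\pm}c_{lr}g_r .$$

Complex conjugation permutes the $g_r$ within each family, so $v_l^\pm$ are real. Put $H_{rs}=\sum_lc_{lr}c_{ls}$. Since $\operatorname{tr}G=1$,

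$$1-a^\top Ga=\sum_l\operatorname{dist}(v_l,\mathbb Ra)^2\le2\sum_{\pm}\sum_l\|v_l^\pm\|_2^2=2\sum_\pm\sum_{r,s\in I_\pm}H_{rs}\,g_r^\top g_s. \tag{2.2}$$

No term couples $I_+$ with $I_-$ in this bound. This is the purpose of positive semidefiniteness.

Let $\kappa$ denote the maximum in the statement. For $i\ge1$,

$$N(G)_{i,i+1}=\sum_l(w\otimes v_l)[i]\,(w\otimes v_l)[i+1]=\sum_{\substack{r\le s\\ r,s\in I_+}}H_{rs}\,\frac{\alpha_r+\alpha_s}{1+\mathbf 1_{r=s}}\,(\alpha_r\alpha_s)^i .$$

There are $m\le k(k-1)/2$ nodes $\alpha_r\alpha_s$. They have moduli in $[\beta^2,1]$ and are $\beta$ apart. The equations for $i=1,\dots,m$ form a Vandermonde system, and the coefficients of each Lagrange polynomial have $\ell_1$ norm at most $(2/\beta)^m$. Also $|\alpha_r+\alpha_s|\ge\beta^2/2$, because $|\alpha_r^2-\alpha_s^2|\ge\beta$ for $r\ne s$. Thus $|H_{rs}|\le\beta^{-Ck^2}\kappa$ for $r,s\in I_+$.

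For $I_-$, use $i=-2,\dots,-m-1$ and the nodes $(\alpha_r\alpha_s)^{-1}$, which are $\beta^5$ apart. The same bound follows. Polynomial division gives $\|g_r\|_2\le\beta^{-Ck}$, and (2.2) completes the proof. ■

We identify quadratic forms on symmetric matrices with self-adjoint operators for the Frobenius inner product. The noise-free form is

$$Q(M)=\sum_t(X_t^\top A^\top MAX_t)^2 .$$

**Lemma 2.2.** *Let $a$ be nonresonant, $\lambda(x)>0$ and $\zeta\le1$. Let $\widetilde Q$ be positive definite with*

$$\tfrac12Q\preceq\widetilde Q\preceq2Q+2\tau I. \tag{2.3}$$

*If $G$ minimizes $J(G)=\langle G,\widetilde Q^{-1}G\rangle$ over $\mathcal G$, then its unit leading eigenvector satisfies* (1.4).

*Proof.* We use the formula $J(G)=\max_{M\ne0}\langle G,M\rangle^2/\widetilde Q(M)$. Since $Ae_0=a$,

$$\langle aa^\top,M\rangle^2=(A^\top MA)_{00}^2\le Q(M)/\lambda(x)\le2\widetilde Q(M)/\lambda(x).$$

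Hence $J(G)\le J(aa^\top)\le2/\lambda(x)$.

For $|i|\le k^2$, let $u_i=(w[i-j])_{|j|\le L}$. Then

$$u_i^\top AX_t=x[t+i]-r_i[t],\qquad r_i[t]=\sum_{|j|>L}w[i-j]\,(a\otimes x)[t+j].$$

Since $|i|\le L/2$, (2.1) gives, for $q=2,4$,

$$\|r_i\|_q\le\frac{4e^{-\gamma L/2}}{h\gamma}\sqrt k\,\|x\|_q=\zeta\|x\|_q. \tag{2.4}$$

For $-k^2\le i<k^2$, let $M_i$ be the symmetric part of $u_iu_{i+1}^\top$. Then $\langle G,M_i\rangle=N(G)_{i,i+1}$ and $\|M_i\|_F\le h^{-2}$. By (2.4) and Hölder's inequality,

$$Q(M_i)^{1/2}\le\sqrt{\vartheta(x)}+3\zeta\|x\|_4^2 .$$

Consequently,

$$|N(G)_{i,i+1}|\le\sqrt{J(G)\widetilde Q(M_i)}\le\frac2{\sqrt{\lambda(x)}}\Big(\sqrt{\vartheta(x)}+3\zeta\|x\|_4^2+\frac{\sqrt\tau}{h^2}\Big)=:\kappa .$$

Lemma 2.1 gives $a^\top Ga\ge1-K(a)\kappa$. As $G$ has trace one, its second eigenvalue is at most $K(a)\kappa$. Therefore $a^\top Ga\le\langle a,a^*\rangle^2+K(a)\kappa$, and so

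$$|\langle a,a^*\rangle|\ge\langle a,a^*\rangle^2\ge1-2K(a)\kappa.\qquad■$$

*Proof of Theorem* 1.3. Let $\widehat Q(M)=\sum_t(B_t^\top MB_t)^2$. Minimizing (1.3) over the weights is a ridge regression, with value $\langle G,(\widehat Q+\tau I)^{-1}G\rangle$.

Put $E_t=B_tB_t^\top-AX_tX_t^\top A^\top$. Hölder's inequality, applied to each entry, gives

$$\Big(\sum_t\|E_t\|_F^2\Big)^{1/2}\le(2L+1)(2\|b\|_4+\|\xi\|_4)\|\xi\|_4\le\sqrt{\tau/2}.$$

Thus $|\widehat Q(M)^{1/2}-Q(M)^{1/2}|\le\sqrt{\tau/2}\,\|M\|_F$. It follows that $Q\preceq2\widehat Q+\tau I$ and $\widehat Q\preceq2Q+\tau I$. So $\widetilde Q=\widehat Q+\tau I$ satisfies (2.3), and Lemma 2.2 applies. ■

### 2.2. Arbitrary supports with random amplitudes.

Two lemmas are needed. The first bounds $\lambda(x)$ from below, and the second controls a perturbed kernel.

**Lemma 2.3.** *Let $x$ have independent $\rho$-spread amplitudes on a fixed support $S$. Fix $i,j\in(-L-k,L]$, and suppose that $t+i,t+j\in S$ for $s\ge CW^3$ values of $t$. With probability at least $1-e^{-cs/W}$,*

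$$\sum_t(X_t^\top MX_t)^2\ge\frac{c\rho^4s}{W}M_{ij}^2\qquad\text{for all symmetric }M .$$

*In particular, the case $i=j=0$ gives $\lambda(x)\ge c\rho^4|S|/W$.*

*Proof.* Choose $m\ge s/(2W)$ of these values of $t$ at mutual distance at least $W$. The corresponding regions $X_t$ are independent. We claim that for each of them, and each $M$ with $M_{ij}=1$,

$$\mathbb P(|X_t^\top MX_t|\ge\rho^2/8)\ge1/9. \tag{2.5}$$

Condition on all entries other than those indexed by $i$ and $j$. If $i=j$, the form is a monic quadratic in one amplitude. With probability at least $1/3$, that amplitude is at least $\rho/2$ away from the real parts of both roots. This gives (2.5).

If $i\ne j$, write the form as $q(y,v)$ and take independent copies $y',v'$ of the two amplitudes. Then

$$q(y,v)-q(y',v)-q(y,v')+q(y',v')=2(y-y')(v-v').$$

The right side has modulus at least $\rho^2/2$ with probability at least $4/9$. The four terms on the left have the same law, which gives (2.5).

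Each set $\{X:|X^\top MX|\ge\rho^2/8\}$ is a union of two half-spaces in the variable $XX^\top$. These sets therefore have VC dimension at most $CW^2$. By the Vapnik–Chervonenkis and bounded differences inequalities [2], their empirical frequencies are all within $CW/\sqrt m+1/36$ of their means, except with probability $e^{-cm}$. The proofs of these inequalities use independence only, not identical laws. Since $m\ge CW^2$, for every $M$ with $M_{ij}=1$ at least $m/18$ regions satisfy the inequality in (2.5). Summing their squares proves the lemma. ■

**Lemma 2.4.** *Let $\rho,\delta\in(0,1/2)$. With probability at least $1-\delta$, a $\rho$-perturbed kernel is nonresonant, with $h\ge(\rho\delta/k)^C$ and $\beta\ge(\rho\delta/k)^{Ck^4}$.*

*Proof.* Let $0<t<1/2$. The imaginary part of $a(e^{i\omega})$ contains the term $a[1]\sin\omega$ and does not involve $a[0]$. Hence

$$\mathbb P(|a(e^{i\omega})|\le2t)\le\frac{4t}\rho\min\Big(1,\frac{4t}{\rho|\sin\omega|}\Big).$$

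The function $a(e^{i\omega})$ is $k^2$-Lipschitz in $\omega$. Sum over a grid of spacing $t/k^2$, using $\min(1,y)\le\sqrt y$ except at the points nearest $0$ and $\pi$. This gives

$$\mathbb P\Big(\min_{|z|=1}|a(z)|\le t\Big)\le Ck^2t^{1/2}\rho^{-3/2},$$

and the bound on $h$ follows.

Next let $\Psi(a)$ be the product of the squared differences of the numbers $a[0]^2\alpha_r\alpha_s$, $r\le s$. It is symmetric in the numbers $a[0]\alpha_r$, whose elementary symmetric functions are $\pm a[j]a[0]^{j-1}$. So $\Psi$ is an integer polynomial in $a$ of degree at most $k^4$. It is not identically zero, as one sees by taking the $\alpha_r$ to be distinct primes.

A polynomial of degree $d$ in one perturbed variable has modulus at least $t^d$ times that of its leading coefficient, except with probability $2dt/\rho$. Apply this successively to the variables of $\Psi$. The last leading coefficient is a non-zero integer, so $|\Psi(a)|\ge t^{k^4}$ except with probability $2k^4t/\rho$. Also $|a[0]|,|a[k-1]|\ge t$ except with probability $4t/\rho$.

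Cauchy's root bound now gives $|\alpha_r|^{\pm1}\le3/t$ and $|a[0]\alpha_r|\le4$. Every factor of $\Psi$ is thus bounded above by a constant, and hence below by $t^{Ck^4}$. Take $t=c\rho\delta/k^4$. ■

*Proof of Theorem* 1.4. Apply Lemma 2.4 with $\delta/3$. By Lemma 2.1, both $1/h$ and $\log K(a)$ have known polynomial bounds. We normalize the kernel by moving the factor $\|a\|_2$ into $x$. This factor and its inverse are polynomially bounded.

Before this rescaling the amplitudes are $\rho/3$-spread and at most $2$ in modulus. If the number $s$ of sources is at least $CW^3\log(3/\delta)$, Lemma 2.3 gives, except with probability $\delta/3$,

$$\lambda(x)\ge c\rho^4\|a\|_2^4\,s/W,\qquad \|x\|_4^2/\sqrt{\lambda(x)}\le C\sqrt W/\rho^2 ,$$

where $\|a\|_2$ is the original norm. We have $\vartheta(x)=0$. Since $\zeta$ decays exponentially in $\gamma L$, a polynomial $L$ makes the second error term of (1.4) at most $\epsilon/4$. A choice of $\tau$ with $\log(1/\tau)$ polynomial does the same for the third. For a sufficiently large polynomial $p$, the requirements on $s$ and on the noise both hold, also after rounding $b$ to polynomially many bits.

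The function $J$ is a convex quadratic with rational coefficients, and $J\ge1/(k\|\widetilde Q\|)$ on $\mathcal G$. The ellipsoid method [5] therefore finds $G\in\mathcal G$ with $J(G)\le2\min J$ in polynomial time. This multiplies the error in Lemma 2.2 by at most $\sqrt2$. Its leading eigenvector can be computed to the remaining accuracy in polynomial time. The first claim follows.

For the second claim, use the original scaling, and let $t_0$ be the first point of the support. A zero $z_r$ of $a$ inside the unit circle has $|z_r|\le e^{-\gamma}$. Conditioning on everything except $x[t_0]$ shows that $z^{-t_0}x(z)$ has modulus at least $\rho\delta/(6k)$ at $z_r$, except with probability $\delta/(3k)$. Its derivative is at most $C/\gamma^2$ on $|z|\le e^{-\gamma/2}$. Zeros outside the circle are treated with $1/z$ and the last point of the support.

Thus there is a radius $r_0$, with $\log(1/r_0)$ polynomial in $k,1/\rho,1/\delta$, such that each $z_r$ is the only zero of $b=ax$ within distance $3r_0$ of $z_r$. When $\log(1/\epsilon)$ exceeds a suitable polynomial, Rouché's theorem places one zero of $a^*$ within $r_0$ of each $z_r$. This proves the claim. ■

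*Proof of Theorem* 1.5. Draw an independent copy $\xi'$ of the noise, and form the regions $B_t$ from the complex sequence $b+\mathrm i\xi'$. Put

$$\widehat Q(M)=\operatorname{Re}\sum_t(B_t^\top MB_t)^2,\qquad L=\lceil\log^2n\rceil,\qquad \tau=\sqrt n\log^6n .$$

The debiased model minimizes $J$ with $\widetilde Q=\widehat Q+\tau I$.

Every positive power of $\xi[t]+\mathrm i\xi'[t]$ has mean zero, so $\mathbb E[\widehat Q\mid x]=Q$. Each of the $O(L^4)$ coefficients of $\widehat Q-Q$ is a sum of $O(n)$ terms with bounded second moments. Terms more than $2L$ apart are uncorrelated. Hence $\mathbb E\|\widehat Q-Q\|_F^2=O(nL^5)=o(\tau^2)$.

With probability tending to one, $\widetilde Q$ is therefore positive definite and satisfies (2.3). With probability tending to one we also have $\|x\|_4^4\le n\log n$ and, by Lemma 2.3, $\lambda(x)\ge c\rho^4\theta n/W$. Since $\zeta$ decays faster than any power of $n$, Lemma 2.2 gives the error $O(\sqrt{\tau W/n})=O(n^{-1/4}\log^4n)$. ■

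*Example* 2.5 (The necessity of a condition on the kernel). Place independent standard Gaussian amplitudes on the even integers of $[0,n)$, and let

$$a(z)=(3+z)(4+z^2),\qquad a'(z)=(3+z)(1+4z^2).$$

These kernels are non-negative, invertible and resonant, and they have equal norms. The factors $4+z^2$ and $1+4z^2$ have the same autocorrelation. So the two covariance matrices of $b$ differ only in a bounded number of bounded entries near the ends. Both dominate $\sigma^2I$. The Kullback–Leibler divergence between the two laws is therefore bounded in $n$, and no estimator is consistent for both kernels.

### 2.3. Supports in which all distances occur.

Here we lift the inverse filter instead of the kernel.

*Proof of Theorem* 1.6. Put $\varepsilon=9\sqrt L\,\eta/h$. For each $t_0\in[0,n)$, maximize $B_{t_0}^\top UB_{t_0}$ over matrices $U\succeq0$ indexed by $[-L,L)$, subject to

$$\operatorname{tr}U\le\frac{4k}{h^2\|b\|_2^2},\qquad \sum_tB_t^\top UB_t\le1+\varepsilon,\qquad |B_t^\top UB_{t+1}|\le\varepsilon\ \text{ for all }t .$$

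Keep the pair $(t_0,U)$ with the largest value.

The procedure is invariant under scaling of $b$, so assume $\|x\|_2=1$. Write $P$ for any quantity of the form $(n/(h\rho\delta))^C$. We may assume that $P\eta$ is small, as otherwise the claim is trivial. Then $h/2\le\|b\|_2\le2\sqrt k$. With probability at least $1-\delta$, the following two facts hold.

1. For all symmetric $M$ and all $|i-j|\ne1$, we have $M_{ij}^2\le P\sum_t(X_t^\top MX_t)^2$. This follows from Lemma 2.3 and a union bound.
2. The largest of the numbers $x[t]^2$ exceeds all the others by $1/P$. This follows from the bounded densities of the amplitudes and a union bound over pairs.

Let $u=(w[-j])_{-L\le j<L}$. As in (2.4), the sequence $u^\top B_t-x[t]$ has $\ell_2$ norm at most $\zeta+\|u\|_1\|\xi\|_2\le\varepsilon/3$. So $uu^\top$ is feasible, and the largest value is at least $\|x\|_\infty^2-\varepsilon$.

Put $V=A^\top UA\succeq0$, extended by zero. The trace bound gives $B_t^\top UB_{t'}=X_t^\top VX_{t'}+O(P\eta)$. Moreover,

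$$X_t^\top VX_{t+1}=X_t^\top MX_t\qquad\text{with}\quad 2M_{ij}=V_{i,j-1}+V_{i-1,j}.$$

By the first fact, $V_{ij}=-V_{i-1,j+1}+O(P\eta)$ for all $i<j$. Iterating until the indices leave their range shows that all off-diagonal entries of $V$ are $O(P\eta)$. The second constraint and the value of the objective now give

$$\sum_iV_{ii}\le1+O(P\eta),\qquad \sum_iV_{ii}\,x[t_0+i]^2\ge\|x\|_\infty^2-O(P\eta).$$

By the second fact, $V=e_ie_i^\top+O(P\eta)$ for some $i$.

The map $A^\top$ is the full convolution with the reversed kernel, so it has a left inverse of norm at most $1/h$. Hence $U$ is within $O(P\eta)$ of its best rank-one approximation $vv^\top$, and $A^\top v=\pm e_i+O(P\eta)$. Let $v'$ be the reversal of $v$. On the $4L$-th roots of unity we have $v'(z)a(z)=\pm z^{-i}+O(P\eta)$. The normalized inverse discrete Fourier transform of $1/v'$ is the required vector. ■

### 2.4. Hardness in the worst case.

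*Proof of Theorem* 1.7. We reduce from subset sum with prescribed cardinality. The input consists of positive rationals $s_1,\dots,s_N,T$ and an integer $1\le q<N$. The question is whether some $q$ of the $s_j$ add up to $T$. After scaling, $0<s_j<2$. Put

$$u=z^{3\Delta},\qquad f_j=1+s_ju+u^2,\qquad F=\prod_jf_j,\qquad k=6(N-q)\Delta+1 .$$

Each $f_j$ is irreducible in $\mathbb R[u]$. Let $y_0=1$, and let $y_1,\dots,y_{m-1}$ list the following integer polynomials:

- (i) $1+\ell z^d$, for $\ell\in\{1,2,3\}$ and $0\le d\le6N\Delta$ with $d\bmod3\Delta\in\{0\}\cup[\Delta,2\Delta]$;
- (ii) $1+zu^{2q+1}$;
- (iii) a non-zero integer multiple of $(1-Tu+u^2)(1+zu^{2q+1})$.

With degrees taken in $z$, choose $D>\deg F+\max_j\deg y_j+k^2+\Delta$ and a prime $p>2mD$, both of polynomial size. Define

$$y=z^p+2\sum_{j<m}z^{jD}y_j,\qquad b=Fy .$$

For a polynomial $R$ with $\deg R\le\deg F$, the product $Ry$ is $\Delta$-separable if and only if every $Ry_j$ is.

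*A solution gives a factorization.* Let $\mathcal J$ be a solution. Take $R=\prod_{j\in\mathcal J}f_j$, $a=F/R$ and $x=Ry$. The products of $R$ with (i) and (ii) are $\Delta$-separable. The polynomial $(1-Tu+u^2)R$ is palindromic of degree $2q+2$ in $u$, with constant term one. Its coefficients at $u$ and $u^{2q+1}$ both equal $\sum_{j\in\mathcal J}s_j-T$. So the product with (iii) is $\Delta$-separable precisely when this number is zero, as it is here.

*A factorization gives a solution.* Suppose $b=ax$ as in the theorem. After a shift, $a(0)\ne0$.

First, no two distinct zeros of $y$ have a root of unity as their ratio. Indeed, $y$ is irreducible over $\mathbb Q$ by Eisenstein's criterion. If two zeros had the same $r$-th power, that power would have degree less than $p$ and dividing $p$, so it would be rational. All zeros would then have equal modulus. The support of $y$ would be symmetric under $i\mapsto p-i$, but it contains $D$ and not $p-D$.

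Second, $a$ divides $F$. Let $\varphi[i]$ be the Taylor coefficients of $F/a=x/y$. For $i>\deg F$ they form a linear recurrence sequence of order less than $k$, whose characteristic roots are reciprocals of zeros of $y$. For $i<D$ we have $x[i]=2\varphi[i]$. The sequence $\varphi[i]\varphi[i+1]$, $i>\deg F$, satisfies a recurrence of order at most $k^2$, and its first $k^2$ terms vanish. So it vanishes identically, and $\varphi$ has infinitely many zeros. The Skolem–Mahler–Lech theorem [4] states that a non-zero recurrence sequence has finitely many zeros if no ratio of distinct characteristic roots is a root of unity. Hence $\varphi[i]=0$ for $i>\deg F$. Thus $R=F/a$ is a polynomial with $R[0]\ne0$, and $x=Ry$.

Third, $R\in\mathbb R[u]$. Otherwise $R[i]\ne0$ for some $i\notin3\Delta\mathbb Z$, and some $d$ in (i) has $0<|d-i|<\Delta$. The coefficients of $(1+\ell z^d)R$ at $d$ and $i$ are $R[d]+\ell R[0]$ and $R[i]+\ell R[i-d]$. Each vanishes for at most one $\ell$, so some $\ell$ violates separability.

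It follows that $R$ is a multiple of $\prod_{j\in\mathcal J}f_j$ for some set $\mathcal J$. The length of $a$ forces $|\mathcal J|\ge q$. All coefficients of this product, as a polynomial in $u$, are positive, so (ii) forces $|\mathcal J|\le q$. Then (iii) forces $\sum_{j\in\mathcal J}s_j=T$.

The reduction is polynomial in the input size and $\Delta$. For the last assertion take $\Delta=(6N+1)^{\lceil1/\delta\rceil}$, so that $k\le\Delta^{1+\delta}$ and $\Delta\ge k^{1-\delta}$. ■

## 3. Conclusion.

For generic kernels and many sources of generic amplitude, one-dimensional SaS blind deconvolution does not need separation on the scale of the kernel. One empty sample between sources suffices, their positions may be arbitrary, and the kernel is obtained from a convex program. Without genericity, the factorization problem is NP-hard even at separation $k^{1-\delta}$.

The results are theoretical, and the polynomials in Theorem 1.4 have high degree. It remains open whether $K(a)$ is polynomial in $k$ for typical kernels. Kernels with zeros on the unit circle and two-dimensional images are also not covered.

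## REFERENCES

[1] A. Ahmed, B. Recht, and J. Romberg, *Blind deconvolution using convex programming*, IEEE Trans. Inform. Theory, 60 (2014), pp. 1711–1732.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] E. J. Candès, T. Strohmer, and V. Voroninski, *PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming*, Comm. Pure Appl. Math., 66 (2013), pp. 1241–1274.

[4] G. Everest, A. van der Poorten, I. Shparlinski, and T. Ward, *Recurrence Sequences*, American Mathematical Society, 2003.

[5] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[6] G. Kail, J.-Y. Tourneret, F. Hlawatsch, and N. Dobigeon, *Blind deconvolution of sparse pulse sequences under a minimum distance constraint: A partially collapsed Gibbs sampler method*, IEEE Trans. Signal Process., 60 (2012), pp. 2727–2743.

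[7] V. Koltchinskii and S. Mendelson, *Bounding the smallest singular value of a random matrix without concentration*, Int. Math. Res. Not., (2015), pp. 12991–13008.

[8] H.-W. Kuo, Y. Zhang, Y. Lau, and J. Wright, *Geometry and symmetry in short-and-sparse deconvolution*, arXiv:1901.00256, 2019.

[9] J. B. Lasserre and E. Pauwels, *The empirical Christoffel function with applications in data analysis*, Adv. Comput. Math., 45 (2019), pp. 1439–1468.

[10] S. Michelena, M. Ferreira Da Costa, and J. Picheral, *Local geometry of least squares for unmixing signals with parameter-dependent dictionaries*, arXiv:2605.00585, 2026.

[11] S. Pinilla and K. Egiazarian, *Blind deconvolution via invex optimization*, arXiv:2612.49735.

[12] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[13] Q. Sun and D. Donoho, *Convex sparse blind deconvolution*, arXiv:2106.07053, 2021.

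[14] L. Tong, G. Xu, and T. Kailath, *Blind identification and equalization based on second-order statistics: A time domain approach*, IEEE Trans. Inform. Theory, 40 (1994), pp. 340–349.

[15] A.-J. van der Veen and A. Paulraj, *An analytical constant modulus algorithm*, IEEE Trans. Signal Process., 44 (1996), pp. 1136–1155.

[16] W. Wang, J. Li, and H. Ji, *$L_1$-norm regularization for short-and-sparse blind deconvolution: Point source separability and region selection*, manuscript, 2022.

[17] Y. Zhang, H.-W. Kuo, and J. Wright, *Structured local optima in sparse blind deconvolution*, arXiv:1806.00338, 2018.
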